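# Critical dynamics of the spherical spin glass seen from the soft edge of its coupling matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Langevin dynamics of the spherical Sherrington–Kirkpatrick model with $N$ spins in the critical window $1/T=1+bN^{-1/3}$. The spectrum of the couplings is drawn from a Gaussian $\beta$-ensemble, the usual model being $\beta=1$. We prove that, on the time scale $N^{2/3}$, the dynamics converges to an infinite-dimensional diffusion. Its only disorder is the sequence of eigenvalues seen from the largest one. The result covers the quench from infinite temperature and, along subsequences, arbitrary initial conditions. The relaxation time and the worst-case mixing time, divided by $N^{2/3}$, converge in law, and there is no cutoff. The limiting relaxation time behaves as $b^{-2}$ when $b\to-\infty$. Its logarithm behaves as $br_2/2$ when $b\to+\infty$, where $r_2$ is the rescaled first gap. The proof uses a family of operators that commute with the generator at every $N$ and $T$.

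## 1. Introduction

The eigenvalues lying just below the top of a random spectrum control the finite-size behavior of several disordered systems. The simplest one is the spherical Sherrington–Kirkpatrick (SK) model [1]. It has $N$ real spins with $|s|^2=N$, energy $-\frac12\langle s,Js\rangle$, and a transition at temperature $T=1$. We take $J$ real symmetric, with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of joint density

$$P(\lambda)\propto\prod_{i<j}|\lambda_i-\lambda_j|^\beta\exp\Big(-\frac{\beta N}{4}\sum_i\lambda_i^2\Big).\tag{1}$$

Here $\beta>0$ is the Dyson index, and $\beta=1$ corresponds to the Gaussian Orthogonal Ensemble. The eigenvalues seen from the largest one,

$$r_j^N=N^{2/3}(\lambda_1-\lambda_j),\tag{2}$$

converge in law to a sequence $0=r_1<r_2<\cdots$ [2]. Perret and Schehr [3, 4] studied the mean density of these points and the law of the first gap $r_2$. They noted that the points form the spectrum of the Hessian at the ground state. They also asked what this implies for the relaxation of the model, which is described by the Langevin equation

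$$\mathrm ds=(Js-z(t)s)\,\mathrm dt+\sqrt{2T}\,\mathrm dB,\qquad |s|^2=N.\tag{3}$$

By Eq. (3) we mean the diffusion on the sphere with generator $T\Delta+\frac12\nabla\langle s,Js\rangle\cdot\nabla$.

When $N\to\infty$ at fixed time, Eq. (3) was solved in Refs. [5, 6]. Fyodorov, Perret and Schehr [7] treated finite $N$ at $T=0$, where the flow is explicit. They found a crossover at times of order $N^{2/3}$, and left positive temperatures open. For $T<1$, Rodgers and Moore [8] argued that the longest time scale is activated, with a barrier set by the first gap. Rigorous bounds on spectral gaps and mixing times for related spherical models are given in Refs. [9, 10, 11].

At $T=1$ the fluctuations of the free energy are known [12]. For the Ising SK model, the critical mixing time was recently shown to be $N^{2/3+o(1)}$ [13]. We know of no earlier scaling limit, on this time scale, for the critical dynamics of either model.

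Here we obtain such a limit for the spherical model. For a given $J$ we consider three observables:

* the relaxation time $\tau_N$, which is the inverse spectral gap of Eq. (3);
* the time $t_{\rm mix}(\epsilon)$ needed to come within $\epsilon$ of equilibrium, in total variation, from the worst initial condition;
* the equilibrium autocorrelation $C_N(t)=N^{-1}\mathbb E\langle s(0),s(t)\rangle$.

**Theorem 1.** *Fix $\beta>0$, $b\in\mathbb R$, $t>0$ and $0<\epsilon<1/2$, and let $1/T=1+bN^{-1/3}$. Under Eq. (1), jointly with the points (2),*

$$\Big(\frac{\tau_N}{N^{2/3}},\ \frac{t_{\rm mix}(\epsilon)}{N^{2/3}},\ N^{1/3}C_N(N^{2/3}t)\Big)\longrightarrow\big(\tilde\tau(b),\ \tilde t_{\rm mix}(\epsilon,b),\ \tilde C(t,b)\big)$$

*in law. The limits are functions of $(r_j)_{j\ge1}$, almost surely positive and finite. One has $\tilde t_{\rm mix}\ge\tilde\tau\ln\frac1{2\epsilon}$, so there is no cutoff. Almost surely,*

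$$\tilde\tau(b)\sim b^{-2}\quad(b\to-\infty),\qquad \ln\tilde\tau(b)\sim\tfrac12\,b\,r_2\quad(b\to+\infty).\tag{4}$$

Theorem 1 follows from a limit theorem for the whole process, which we state in Section 2. Sections 3 and 4 give the two main tools: a commuting family of operators, and a bound on the heat kernel that is uniform in $N$. Sections 5 and 6 take the limit, and Section 7 proves Eq. (4).

## 2. The limiting dynamics and two applications

### 2.1 The limiting dynamics

Let $s_j$ be the component of $s$ along the $j$-th eigenvector of $J$. Set $x_j=T^{-1/2}N^{-1/3}s_j$ and measure time in units of $N^{2/3}$. Then $x$ lives on the sphere $|x|^2=M$, with $M=N^{1/3}/T$. Its Gibbs measure and Dirichlet form are

$$\mu_N(\mathrm dx)\propto e^{-\frac12\sum_jr_j^Nx_j^2}\,\mathrm dS(x),\qquad \mathcal D_N(f)=\int|\nabla f|^2\,\mathrm d\mu_N ,\tag{5}$$

where $\nabla f\in\mathbb R^N$ is the tangential gradient. We denote the generator by $\mathcal L_N$, the semigroup by $P_t^N$, and its kernel with respect to $\mu_N$ by $p_t^N$. The eigenvalues of $-\mathcal L_N$ are $0=E_0^N<E_1^N\le\cdots$. Thus $\tau_N=N^{2/3}/E_1^N$.

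We first treat deterministic data $M=M_N$ and $0=r_1^N\le\dots\le r_N^N$, with $N$ running through any sequence that tends to infinity. Put $v_j^N=1/(1+r_j^N)$ and assume that, for some constant $K$,

$$K^{-1}j^{2/3}\le1+r_j^N\le Kj^{2/3},\qquad r_j^N\to r_j,\qquad \kappa_N:=M-\sum_{j\le N}v_j^N\to\kappa\in\mathbb R.\tag{H}$$

We drop the superscript $N$ when no confusion can arise.

Let $g_j$ be independent standard Gaussian variables, and let $q_k$ be the density of $\sum_{j>k}v_j(g_j^2-1)$. We define a probability measure $\mu$ on $\mathbb R^{\mathbb N}$ by its consistent marginal densities

$$\rho_k(x_1,\dots,x_k)=\frac{q_k\big(\kappa-\sum_{j\le k}(x_j^2-v_j)\big)}{q_0(\kappa)}\prod_{j\le k}\frac{e^{-x_j^2/2v_j}}{\sqrt{2\pi v_j}} .\tag{6}$$

It describes independent Gaussian modes conditioned on $\sum_j(x_j^2-v_j)=\kappa$. This picture of the spherical model is classical, and we claim no novelty for the static limit.

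A *cylinder function* is a smooth function of finitely many coordinates, bounded together with its derivatives. For such functions set $\mathcal D(f)=\int\sum_j(\partial_jf)^2\,\mathrm d\mu$.

Initial conditions will be described by

$$\hat x=\frac{x}{\sqrt{\omega(x)}},\qquad \omega(x)=\sum_jv_jx_j^2 .$$

For any sequence $x^N$, a subsequence of $\hat x^N$ converges coordinatewise to a point of the ball $\mathbb B=\{y:\sum_jv_jy_j^2\le1\}$. Every $y\in\mathbb B$ is such a limit: take $\hat x_j^N=(v_j/v_j^N)^{1/2}y_j$ for $j<N$, and put the missing weight on the last coordinate.

**Theorem 2.** *Assume (H).*

*(a) The form $\mathcal D$ is closable in $L^2(\mu)$. Let $\mathcal L$ be its generator and $P_t=e^{t\mathcal L}$. Then $-\mathcal L$ has discrete spectrum $0=E_0<E_1\le\cdots$, and $E_n^N\to E_n$ for each $n$. For $t>0$, $\sum_j\int x_jP_t^Nx_j\,\mathrm d\mu_N\to\sum_j\int x_jP_tx_j\,\mathrm d\mu<\infty$.*

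*(b) For large $N$ and all $t>0$, $\sup p_t^N\le\exp[C(1+t^{-2})]$, with $C$ independent of $N$.*

*(c) For each $y\in\mathbb B$ there are probability densities $p_t(y,\cdot)$, $t>0$, with the following property. If $\hat x^N\to y$, the process started from $x^N$ converges in law in $C((0,\infty),\mathbb R^{\mathbb N})$. The limit is the Markov process with semigroup $P_t$ and marginals $p_t(y,\cdot)\mu$.*

*(d) For $t>0$, the distance $d_N(t)=\max_x\frac12\|p_t^N(x,\cdot)-1\|_1$ converges to $d(t)=\max_{y\in\mathbb B}\frac12\|p_t(y,\cdot)-1\|_1$. The function $d$ is strictly decreasing, and $\frac12e^{-E_1t}\le d(t)\le Ce^{-E_1t}$.*

### 2.2 The quench from infinite temperature

Refs. [5, 7] use the initial condition $s_j(0)=1$ for all $j$. It gives $\hat x_j=(\sum_lv_l)^{-1/2}\to0$. For a uniform point of the sphere, $\hat x_j$ has the law of $g_j(\sum_lv_lg_l^2)^{-1/2}$, which also tends to zero. Both quenches therefore have the same scaling limit, namely the process started from the center of $\mathbb B$.

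### 2.3 The Gaussian $\beta$-ensembles

Let $\alpha_j=N^{2/3}(\lambda_j-2)$ and $S_N(w)=\sum_j(w-\alpha_j)^{-1}-N^{1/3}$. We use two known results. First, $(\alpha_1,\dots,\alpha_k)$ converges in law for each $k$, and the limit points are distinct [2]. Second, Theorem 1.1 of Ref. [14] gives

$$\mathbb E\,|S_N(iy)-S_N^{\rm sc}(iy)|^2\le Cy^{-2},\qquad 1\le y\le cN^{2/3}.\tag{7}$$

Here $S_N^{\rm sc}$ is the same transform of the semi-circle law. It satisfies $-\operatorname{Im}S_N^{\rm sc}(iy)\asymp\sqrt y$ and $S_N^{\rm sc}(iy)\to-\sqrt{iy}$.

By Eq. (7), outside an event of probability $O(y_0^{-3})$, we have $\sum_jy/(\alpha_j^2+y^2)\asymp\sqrt y$ for all dyadic $y\in[y_0,cN^{2/3}]$. The upper bound gives $\#\{j:|\alpha_j|\le y\}\le Cy^{3/2}$ for all $y\ge y_0$. The terms with $|\alpha_j|>Ay$ then contribute at most $C\sqrt{y/A}$ to the sum. For a large constant $A$, the lower bound thus gives $\#\{j:|\alpha_j|\le Ay\}\ge cy^{3/2}$. Moreover $\alpha_1$ is tight and $\lambda_N\to-2$. Hence the best constant $K=K_N$ in (H) is tight.

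Since $M=N^{1/3}+b$, we have $\kappa_N=b-S_N(\alpha_1+1)$. We subtract $S_N(iy)$ and use Eq. (7). Replacing $iy-\alpha_j$ by $iy+r_j$ changes the resulting sum by $O(y^{-1/2})$ in probability. The sums converge uniformly when $K_N$ is bounded. It follows that $\kappa_N$ is tight, and that every joint limit point satisfies $\kappa=b-\Xi$, where

$$\Xi=\lim_{y\to\infty}\Big[\sum_j\Big(\frac1{1+r_j}-\frac1{iy+r_j}\Big)-\sqrt{iy}\Big]$$

in probability. A closely related variable appears in Ref. [15].

By Skorokhod's representation, every subsequence has a further subsequence along which (H) holds almost surely. Theorem 2 then gives the convergence in Theorem 1, with

$$\tilde\tau=1/E_1,\qquad \tilde t_{\rm mix}=\inf\{t:d(t)\le\epsilon\},\qquad \tilde C=\sum_j\int x_jP_tx_j\,\mathrm d\mu .$$

In the same way, the law of the quench given $J$ converges in law.

## 3. A family of commuting operators

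Let $R_{jl}=x_j\partial_l-x_l\partial_j$. Its adjoint in $L^2(\mu_N)$ is $R_{jl}^*=-R_{jl}+(r_l-r_j)x_jx_l$. For $\zeta>0$ define

$$G_\zeta=\operatorname{diag}\Big(\frac1{\zeta+r_j}\Big),\qquad \Sigma_\zeta(x)=\langle x,G_\zeta x\rangle,\qquad \mathcal H(\zeta)=\sum_{j<l}\frac{R_{jl}^*R_{jl}}{(\zeta+r_j)(\zeta+r_l)} .$$

Note that $\Sigma_1=\omega$. By Lagrange's identity, $\int f\,\mathcal H(\zeta)f'\,\mathrm d\mu_N=\int\Gamma_\zeta(f,f')\,\mathrm d\mu_N$, where

$$\Gamma_\zeta(f,f')=\Sigma_\zeta\langle\nabla f,G_\zeta\nabla f'\rangle-\langle x,G_\zeta\nabla f\rangle\langle x,G_\zeta\nabla f'\rangle .\tag{8}$$

In particular $\zeta^2\mathcal H(\zeta)\to-M\mathcal L_N$ as $\zeta\to\infty$.

**Proposition 3.** *For every $N\ge2$, every $M>0$ and every spectrum, the operators $\mathcal H(\zeta)$ commute with each other and with $\mathcal L_N$.*

The Newtonian dynamics of this model is the integrable Neumann system [16], and separable potentials on the sphere have a long history [17]. The proof below uses the same coordinates. Its last step is the argument of Ref. [18].

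*Proof.* By continuity we may assume that the $r_j$ are distinct, and work where all $x_j\neq0$. Let $Q(\zeta)=\prod_j(\zeta+r_j)$ and write

$$\Sigma_\zeta=\frac{M}{Q(\zeta)}\prod_{i=1}^{N-1}(\zeta-u_i).$$

The zeros $u_i$ interlace with the points $-r_j$, and $\nabla u_i=-2G_{u_i}x/\Sigma'_{u_i}$. The resolvent identity $G_\zeta G_u=(G_u-G_\zeta)/(\zeta-u)$ gives

$$\Gamma_\zeta(u_i,u_l)=-\frac{4\,\delta_{il}\,\Sigma_\zeta}{(\zeta-u_i)\Sigma'_{u_i}}=-4\,\delta_{il}\,\ell_i(\zeta)\frac{Q(u_i)}{Q(\zeta)},\qquad \ell_i(\zeta)=\prod_{l\ne i}\frac{\zeta-u_l}{u_i-u_l}.$$

Letting $\zeta\to\infty$ shows that the $u_i$ are orthogonal coordinates, and gives the surface element. Moreover $\sum_jr_jx_j^2=M(\sum_jr_j+\sum_iu_i)$. Hence $\mu_N$ has density proportional to $\prod_{i<l}|u_i-u_l|\prod_iw(u_i)$, with $w(u)=|Q(u)|^{-1/2}e^{-Mu/2}$.

The product of $\ell_i(\zeta)$ with the Vandermonde determinant does not depend on $u_i$. Therefore

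$$Q(\zeta)\mathcal H(\zeta)=\sum_i\ell_i(\zeta)A_i,\qquad A_i=\frac4{w(u_i)}\,\partial_{u_i}\,w(u_i)Q(u_i)\,\partial_{u_i}.$$

Write this polynomial in $\zeta$ as $\sum_{n=0}^{N-2}\zeta^nB_n$. Then $A_i=\sum_nu_i^nB_n$. For $i\ne l$ the operator $A_i$ commutes with $u_l$ and with $A_l$, so

$$\sum_{n,n'}u_i^nu_l^{n'}[B_n,B_{n'}]=[A_i,A_l]=0 .$$

For $i=l$ the left side vanishes by antisymmetry. The matrix $(u_i^n)$ is invertible, so all the commutators $[B_n,B_{n'}]$ vanish. ∎

## 4. Two Gaussian descriptions of the Gibbs measure

From now on we assume (H) and take $N$ large. Until the end of Lemma 4, constants depend on $K$ but not on $\kappa$. This will matter in Section 7.

### 4.1 Conditioning

The marginals of $\mu_N$ are given by Eq. (6), with $\kappa_N$ and the densities $q_k^N$ of the finite sums. The characteristic function of $q_k^N$ has modulus $\prod_{j>k}(1+4v_j^2u^2)^{-1/4}$. By dominated convergence, $q_k$ is smooth and $q_k^N\to q_k$ uniformly. We also have

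$$q_0(\kappa)\ge e^{-C(1+|\kappa|^3)},\qquad q_0(\kappa)\ge c\,\kappa^{-1/2}e^{-\kappa/2}\quad\text{for large }\kappa>0 .\tag{9}$$

Indeed, $q_0(\kappa)$ is the mean of the $\chi_1^2$ density at $\kappa+1-Y$, where $Y=\sum_{j\ge2}v_j(g_j^2-1)$. Restricting to $|Y|\le C$ gives the second bound. For the first, impose $g_j^2\le\frac12$ for $2\le j\le C(1+|\kappa|^3)$, and use Chebyshev's inequality for the other terms. This forces $-C(1+|\kappa|)\le Y\le-|\kappa|$. The same argument shows that each $q_k$ is positive everywhere.

The variables $v_1g_1^2+v_2g_2^2$ and $v_3g_3^2+v_4g_4^2$ have bounded densities. So if $\Phi\ge0$ does not depend on $(x_1,x_2)$, or does not depend on $(x_3,x_4)$, then

$$\int\Phi\,\mathrm d\mu_N\le D\;\mathbb E\,\Phi\big((\sqrt{v_j}\,g_j)_j\big),\qquad D=C/q_0(\kappa).\tag{10}$$

This bound passes to $\mu$. At finite $N$ we have $\kappa_N-\sum_{j\le k}(x_j^2-v_j)=\sum_{j>k}(x_j^2-v_j)$, which has second moment $O(Dk^{-1/3})$. By Fatou's lemma and Eq. (10), $\mu$-almost surely

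$$\sum_j(x_j^2-v_j)=\kappa,\qquad\text{and in particular}\quad\sum_jx_j^2=\infty .\tag{11}$$

### 4.2 A foliation by ellipsoids

The map $(x,\zeta)\mapsto g=G_\zeta^{-1/2}x$ is a diffeomorphism from the sphere times $(0,\infty)$ onto an open subset of $\mathbb R^N$ that contains $\{g_1\ne0\}$. Its inverse $(X(g),\zeta(g))$ is given by

$$\sum_j\frac{g_j^2}{\zeta+r_j}=M,\qquad X=G_\zeta^{1/2}g .\tag{12}$$

The Jacobian is $\Sigma_\zeta\,Q(\zeta)^{1/2}/(2\sqrt M)$, and $|g|^2=\zeta M+\sum_jr_jx_j^2$. The standard Gaussian measure $\gamma$ therefore becomes

$$\gamma(\mathrm dg)=h(\zeta)\,\Sigma_\zeta(x)\,\mathrm d\zeta\,\mu_N(\mathrm dx),\qquad h(1)=q_0^N(\kappa_N),\qquad \frac{h'}{h}=-\frac m2,\tag{13}$$

where

$$m(\zeta)=M-\sum_j\frac1{\zeta+r_j}=\kappa_N+\sum_j\frac{(\zeta-1)v_j}{\zeta+r_j}.$$

The function $m$ is increasing. By (H), $m-\kappa_N\le C\sqrt\zeta$ for $\zeta\ge1$, and $m-\kappa_N\ge c\sqrt\zeta$ for $2\le\zeta\le N^{2/3}$.

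Write $\Sigma=\Sigma_\zeta(X)=|G_\zeta g|^2$, and let $e=G_\zeta g/\sqrt\Sigma$. Differentiating Eq. (12) with respect to $g$ gives

$$\nabla\zeta=\frac{2e}{\sqrt\Sigma},\qquad \nabla(f\circ X)=(1-ee^{\mathsf T})\,G_\zeta^{1/2}\nabla f,\qquad |\nabla\ln\Sigma|\le\frac6{\zeta\sqrt\Sigma}.\tag{14}$$

The first two gradients are orthogonal, and $\Sigma\,|\nabla(f\circ X)|^2=\Gamma_\zeta(f,f)$. Together with Eq. (13), this expresses the Ornstein–Uhlenbeck generator as

$$\mathcal A:=\Delta-g\cdot\nabla=\Sigma^{-1}\big[-\mathcal H(\zeta)+4\partial_\zeta^2-2m(\zeta)\partial_\zeta\big].\tag{15}$$

### 4.3 A bound on the heat kernel

For $\|f\|_2=1$ let $\operatorname{Ent}(f^2)=\int f^2\ln f^2\,\mathrm d\mu_N$. We shall use the entropy inequality $\int f^2U\,\mathrm d\mu_N\le\operatorname{Ent}(f^2)+\ln\int e^U\mathrm d\mu_N$. The next lemma is in the spirit of logarithmic Sobolev inequalities on submanifolds [19].

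**Lemma 4.** *For smooth $f$ with $\|f\|_2=1$ and all $L\ge1+\kappa^2$,*

$$\operatorname{Ent}(f^2)\le\frac8L\,\mathcal D_N(f)+C\Theta,\qquad \Theta=L^{3/2}+L^2N^{-1/3}.$$

*Proof.* We first show that, for each constant $A$,

$$\ln\int e^{\omega/8}\,\mathrm d\mu_N\le C\Theta,\qquad \ln\int e^{AL/\Sigma_{2L}}\,\mathrm d\mu_N\le C_A\Theta .\tag{16}$$

By Eq. (9), $\ln D\le CL^{3/2}$. The first bound follows from Eq. (10), once the terms $j\le2$ are separated by the Cauchy–Schwarz inequality.

For the second bound, we always have $\Sigma_{2L}\ge M/(2L+r_N)$ and $M\asymp N^{1/3}$. This is enough when $L\ge N^{2/3}$. When $L<N^{2/3}$ we claim that

$$\mu_N\big(\Sigma_{2L}^{-1}>Ck^{1/3}\big)\le De^{-k}\qquad\text{for integers }k\ge4L^{3/2}.$$

For $k>N$ the event is empty. For $k\le N$ we use $\Sigma_{2L}\ge ck^{-4/3}\sum_{j=3}^kx_j^2/v_j$, Eq. (10), and the lower tail of $\chi^2_{k-2}$. Summing over $k$ proves Eq. (16).

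Take a smooth $\chi$ supported in $(L,2L)$, with $\int\chi^2=1$ and $\int\chi'^2\le C$. Set

$$F(g)=f(X)\,\chi(\zeta)\,\big(h(\zeta)\Sigma\big)^{-1/2}.$$

By Eq. (13), $\int F^2\mathrm d\gamma=1$. On the support of $\chi$ we have $m^2\le CL$, $\ln h\le CL^{3/2}$ and $\Sigma_{2L}\le\Sigma\le\omega$. Equations (13) and (14) then give

$$\int F^2\ln F^2\,\mathrm d\gamma\ge\operatorname{Ent}(f^2)-\int f^2\ln\omega\,\mathrm d\mu_N-CL^{3/2},$$

$$\int|\nabla F|^2\,\mathrm d\gamma\le\frac2L\,\mathcal D_N(f)+CL\int\frac{f^2}{\Sigma_{2L}}\,\mathrm d\mu_N .$$

By Gross's inequality [20], the first left side is at most twice the second. Two error terms containing $f^2$ remain. By the entropy inequality and Eq. (16), each is at most $\frac14\operatorname{Ent}(f^2)+C\Theta$. ∎

From here to the end of Section 6, constants may also depend on $\kappa$.

*Proof of Theorem 2(b).* Lemma 4 gives $\operatorname{Ent}(f^2)\le\varepsilon\mathcal D_N(f)+C(1+\varepsilon^{-2})$ for all $\varepsilon>0$. We follow Refs. [20, 21]. Let $u_s=P_s^Nu$ with $u>0$, let $p(s)=2(1-s/t)^{-4}$, and let $f$ be $u_s^{p/2}$ normalized in $L^2$. Taking $\varepsilon=2p/p'=(t-s)/2$, we get

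$$\frac{\mathrm d}{\mathrm ds}\ln\|u_s\|_{p}=\frac{p'}{p^2}\operatorname{Ent}(f^2)-\frac{4(p-1)}{p^2}\mathcal D_N(f)\le C\,\frac{(t-s)^3}{t^4}\Big(1+\frac1{(t-s)^2}\Big).$$

Integrating gives $\|P_t^N\|_{2\to\infty}\le e^{C(1+t^{-2})}$. Finally, $p_{2t}^N\le\|P_t^N\|_{2\to\infty}^2$. ∎

Two consequences will be used. An eigenfunction with eigenvalue $E$ satisfies $\|\phi\|_\infty\le Ce^E\|\phi\|_2$. Also $\sum_ne^{-tE_n^N}\le C_t$, so that $E_n^N\ge\ln(n+1)-C$.

## 5. The relaxation spectrum in the large $N$ limit

### 5.1 Reduction to finitely many modes

**Lemma 5.** *There are constants $C$ and $\delta_k\to0$ such that the following holds for $k\ge10$ and $N\ge N_0(k)$. Let $f$ be smooth, with $|f|\le1$ and $\mathcal D_N(f)\le1$. Then there is a smooth function $f_k$ on $\mathbb R^k$, supported in the ball of radius $Ck^{1/6}$, with*

$$|f_k|\le1,\qquad \int\sum_{j\le k}(\partial_jf_k)^2\,\mathrm d\mu_N\le C,\qquad \|f-f_k\|_2\le\delta_k .$$

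*Proof.* Let $\mathsf E_k$ be the conditional expectation under $\mu_N$ given $x_1,\dots,x_k$. Put

$$\varrho^2=\sum_{j\le k}x_j^2,\quad \omega_k=\sum_{l>k}v_lx_l^2,\quad \sigma_k=\sum_{l>k}v_l^2\asymp k^{-1/3},\quad Y_k=\sum_{l>k}(v_l-x_l^2).$$

By Eq. (10), $\|\omega\|_2$, $\|\omega^{-1}\|_1$ and $\|\varrho^2-\sum_{j\le k}v_j\|_2$ are bounded, and

$$\|Y_k\|_8\le Ck^{-1/6},\qquad\|\omega_k-\sigma_k\|_8\le Ck^{-5/6},\qquad\|\omega_k^{-1}\|_4\le Ck^{1/3}.\tag{17}$$

*Step 1: $f$ is close to $\mathsf E_kf$.* Let $F=f(X)\chi(\zeta)$, with $\chi\ge0$ smooth, supported in $(1,2)$, and of integral one. On this interval $h\asymp1$ and $\omega/2\le\Sigma\le\omega$. By Eq. (14), the gradient in the variables $g_l$, $l>k$, satisfies

$$\Sigma\,|\nabla_{>k}F|\le C\big(\sqrt{v_k}\,\omega+\sqrt{\omega\omega_k}\big)|\nabla f|+C\sqrt{\omega_k}.$$

So $\int|\nabla_{>k}F|\,\mathrm d\gamma\le Ck^{-1/6}$. By the Gaussian $L^1$ Poincaré inequality [22], $F$ is within $Ck^{-1/6}$, in $L^1(\gamma)$, of a function of $g_1,\dots,g_k$. That is a function of $(x_1,\dots,x_k,\zeta)$.

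Integrating over $\zeta\in(1,2)$ and truncating, we obtain $u(x_1,\dots,x_k)$ with $|u|\le1$ and $\int|f-u|\,\omega\,\mathrm d\mu_N\le Ck^{-1/6}$. By the Cauchy–Schwarz inequality, $\int|f-u|^{1/2}\mathrm d\mu_N\le Ck^{-1/12}$. Hence $\|f-\mathsf E_kf\|_2^2\le Ck^{-1/12}$.

*Step 2: a cutoff.* Let $0\le\theta\le1$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Set

$$\psi=\theta\Big(\frac{\varrho^2}{4Kk^{1/3}}\Big)\,\theta\Big(\fr{\sigma_k}{2\omega_k}\Big),\qquad f_k=\mathsf E_k(f\psi).$$

Then $|\nabla\psi|\le Ck^{-1/6}$. By Chebyshev's inequality, $\mu_N(\psi\ne1)\to0$ as $k\to\infty$, uniformly in $N$. With Step 1, this gives all the assertions except the gradient bound.

*Step 3: the gradient.* Let $V=\omega_k^{-1}\sum_{l>k}v_lx_l\partial_l$. For $j\le k$, the field $V_j=\partial_j-x_jV$ is tangent to the spheres. Its divergence with respect to the weight $\prod_le^{-x_l^2/2v_l}$ is $-x_j/v_j-x_j\eta$, where

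$$\eta=\frac{Y_k}{\omega_k}-\frac{2\sum_{l>k}v_l^2x_l^2}{\omega_k^2}.$$

We integrate by parts against test functions of $x_1,\dots,x_k$. On $\{\varrho^2<M\}$, for any smooth $u$, this gives

$$\partial_j(\rho_k^N\,\mathsf E_ku)=\rho_k^N\,\mathsf E_k\big[V_ju-(x_j/v_j+x_j\eta)u\big].$$

Comparing the cases $u=f\psi$ and $u=1$, we find

$$\partial_jf_k=\mathsf E_k\big[V_j(f\psi)\big]-x_j\,\mathsf E_k\big[f\psi\,(\eta-\mathsf E_k\eta)\big].\tag{18}$$

On the support of $\psi$ we have $\varrho^2|V|^2\le\varrho^2v_k/\omega_k\le C$. So the first term of Eq. (18), as a vector indexed by $j$, has $L^2$ norm at most $C\|\nabla(f\psi)\|_2\le C$.

For the second term, the spherical constraint makes $Y_k$ a function of $x_1,\dots,x_k$. By Eq. (17),

$$\|\eta-\mathsf E_k\eta\|_2\le\|\eta-Y_k/\sigma_k\|_2\le Ck^{-1/3}.$$

The second term vanishes unless $\varrho\le Ck^{1/6}$, so its norm is $O(k^{-1/6})$. ∎

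### 5.2 Proof of Theorem 2(a)

The argument is an instance of the convergence of forms on varying Hilbert spaces [23]. We give it in full.

*Closability.* By Eq. (6), $\rho_k$ is $e^{-\frac12\sum r_jx_j^2}$ times a radial function. So for a cylinder function $f$, $j,l\le k$ and $\varphi\in C_c^\infty(\mathbb R^k)$,

$$\int\varphi\,(x_j\partial_lf-x_l\partial_jf)\,\mathrm d\mu=\int f\,R_{jl}^*\varphi\,\mathrm d\mu .\tag{19}$$

Suppose that $f_n\to0$ in $L^2(\mu)$ and $\nabla f_n\to w$ in $L^2(\mu;\ell^2)$. Equation (19) gives $x_jw_l=x_lw_j$, so $w$ is proportional to $x$. Since $x\notin\ell^2$ by Eq. (11), $w=0$. Hence $\mathcal D$ is closable. Equation (19) extends to its domain, and it determines $\nabla f$ among $\ell^2$-valued fields.

*Compactness.* The marginals $\rho_k^N$ converge to $\rho_k$ locally uniformly, hence in total variation. We can thus construct variables $Z^N\sim\mu_N$ and $Z\sim\mu$ on one probability space such that, for each $k$, their first $k$ coordinates agree with probability tending to one. We write $f^N\to f$ when $f^N(Z^N)\to f(Z)$ in $L^2$.

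Suppose that $\|f^N\|_\infty$ and $\mathcal D_N(f^N)$ are bounded. For each $k$, the functions $f_k^N$ of Lemma 5 are bounded in $H^1(\mathbb R^k)$ and have a common compact support. By Rellich's theorem, along a subsequence they converge for every $k$. The limits $f_k$ belong to the domain of $\mathcal D$, and satisfy

$$\mathcal D(f_k)\le C,\qquad \|f_k-f_{k'}\|_2\le C(\delta_k+\delta_{k'}).$$

So $f_k$ converges to some $f$, which lies in the domain because the form is closed, and $f^N\to f$.

Let $w$ be the conditional expectation, given $Z$, of a weak limit point of $\nabla f^N(Z^N)$. We pass to the limit in the finite $N$ version of Eq. (19), and find $w=\nabla f$. Therefore

$$\mathcal D_N(f^N,\varphi)\to\mathcal D(f,\varphi)\qquad\text{for every cylinder function }\varphi .\tag{20}$$

*Eigenvalues.* Testing with $n+1$ functions of $x_1$ with disjoint supports shows that $E_n^N$ is bounded for each $n$. Let $\phi_n^N$ be orthonormal eigenfunctions. Along a subsequence, $E_n^N\to E_n$ and $\phi_n^N\to\phi_n$ for all $n$. By Eq. (20), the $\phi_n$ are orthonormal eigenfunctions of $-\mathcal L$ with eigenvalues $E_n$.

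They are complete. Indeed, the part of a cylinder function $\varphi$ carried by the indices $n\ge n_0$ has squared norm at most $\mathcal D_N(\varphi)/E_{n_0}^N$, which is small uniformly in $N$. So the $E_n$ form the whole spectrum of $-\mathcal L$, and they do not depend on the subsequence. It also follows that

$$f^N\to f\quad\Longrightarrow\quad P_t^Nf^N\to P_tf .\tag{21}$$

*The gap is positive.* If $\nabla f=0$, Eq. (19) shows that $\mathsf E_kf$ is radial for $k\ge2$. By Eq. (11), it is then a function of $(x_l)_{l>k}$. Hence $f=\lim\mathsf E_kf$ is a tail function. By Eq. (10) and Kolmogorov's zero–one law, $f$ is constant.

*Autocorrelation.* Each term of the sum converges by Eq. (21). Choose the $\phi_n^N$ even or odd in each coordinate. Each of them is then orthogonal to all the $x_j$ but at most one. The terms $j>k$ therefore contribute at most $\max_{j>k}\|x_j\|_2^2\sum_ne^{-tE_n^N}\le C_tv_k$. ∎

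## 6. The dynamics for a fixed initial condition

Convergence in $L^2$ says nothing about the values of the eigenfunctions far from equilibrium. We recover these values with Proposition 3. For $a>0$ and a standard Gaussian vector $\xi$, define the sub-Markov kernel

$$\mathcal K_af(x)=\mathbb E\big[f(X(g));\ \zeta(g)>1\big],\qquad g=a\hat x+\xi .$$

**Lemma 6.** *For normalized eigenfunctions $\phi$ of $\mathcal L_N$ with bounded eigenvalue, $\|\phi-\mathcal K_a\phi\|_\infty\to0$ as $a\to\infty$, uniformly in large $N$.*

*Proof.* Let $\zeta\ge1$ and $-\mathcal L_N\phi=E\phi$. By Eq. (10), $\int\Sigma_\zeta\,\mathrm d\mu_N\le C\zeta^{-1/2}$. Also $|\nabla\Sigma_\zeta|^2\le4\Sigma_\zeta/\zeta$ and $\|\phi\|_\infty\le C$. By Eq. (8),

$$\zeta\int\phi\,\mathcal H(\zeta)\phi\,\mathrm d\mu_N\le\int\Sigma_\zeta|\nabla\phi|^2\,\mathrm d\mu_N=\int\big(E\,\Sigma_\zeta\phi^2-\phi\,\nabla\phi\cdot\nabla\Sigma_\zeta\big)\mathrm d\mu_N\le C\zeta^{-1/2}.$$

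By Proposition 3, the nonnegative operator $\mathcal H(\zeta)$ preserves the eigenspace. Its norm there is thus at most $C\zeta^{-3/2}$. Since $\mathcal H(\zeta)\phi$ lies in the eigenspace, we get the pointwise bound

$$\|\mathcal H(\zeta)\phi\|_\infty\le C\zeta^{-3/2}.$$

Take $L>1$ large enough that $m\ge1$ on $[L,\infty)$. On $\{\zeta\ge L\}$, Eq. (15) gives

$$|\mathcal A(\phi\circ X)|\le C\zeta^{-3/2}/\Sigma,\qquad \mathcal A\,\zeta^{-1/2}\ge\zeta^{-3/2}/\Sigma .$$

So the bounded functions $C\zeta^{-1/2}\pm\phi\circ X$ are $\mathcal A$-subharmonic there.

Let $(\xi_t)_{t\in\mathbb R}$ be the stationary process with generator $\mathcal A$. The process $g_t=e^{-t}\hat x+\xi_t$ has the same generator. As $t\to-\infty$ we have $\zeta(g_t)\to\infty$ and $X(g_t)\to x$. Let $t_L$ be the first time at which $\zeta(g_t)=L$. Optional stopping gives

$$\big|\phi(x)-\mathbb E\,\phi(X(g_{t\wedge t_L}))\big|\le CL^{-1/2}.\tag{22}$$

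By Eq. (12), $\zeta(g_t)>L$ exactly when

$$e^{-2t}\langle\hat x,G_L\hat x\rangle+2e^{-t}U_t+U'_t>m(L),$$

where $U_t=\langle\hat x,G_L\xi_t\rangle$ and $U'_t=\langle\xi_t,G_L\xi_t\rangle-\operatorname{tr}G_L$. Here $\langle\hat x,G_L\hat x\rangle\ge1/L$. The stationary processes $U$ and $U'$ have bounded variances, and $e^tU_t$ and $e^{2t}U'_t$ are martingales.

We apply Doob's inequality on unit intervals. With probability $1-O(e^t)$, we get $|U_s|+|U'_s|\le e^{-s/2}$ for all $s\le t$. Hence $\mathbb P(t_L\le t)\to0$ as $t\to-\infty$, uniformly in $x$ and $N$. We take $a=e^{-t}\to\infty$ in Eq. (22), and then $L\to\infty$. ∎

**Lemma 7.** *Fix $a>0$.*

*(i) For each $\varepsilon>0$ there is $C$, independent of $N$, such that $\|\mathcal K_a^2f\|_\infty\le\varepsilon\|f\|_\infty+C\|f\|_2$.*

*(ii) If $\hat x^N\to y$ and $u$ is a cylinder function, then $\mathcal K_a^2u(x^N)$ converges. The limit depends only on $a$, $u$, $y$ and the limiting data $(r_j)$, $\kappa$.*

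*Proof.* For $g=a\hat x+\xi$ let

$$W=\sum_jv_j(g_j^2-1)=a^2+2a\langle G_1\hat x,\xi\rangle+\sum_jv_j(\xi_j^2-1).$$

The event $\zeta>1$ is the event $W>\kappa_N$, and Eq. (12) becomes

$$\sum_j\frac{(\zeta-1)\,v_jg_j^2}{\zeta+r_j}=W-\kappa_N .\tag{23}$$

The variables $W$, $|G_1g|$, $|G_1g|^{-1}\le|g_1|^{-1}$ and $\langle G_1\hat x,g\rangle$ are tight, uniformly in $x$ and $N$. So is $\zeta$. Indeed, for $\zeta\ge2+r_k$ the left side of Eq. (23) is at least

$$\tfrac12\sum_{j\le k}v_jg_j^2\ge\tfrac14\sum_{j\le k}v_j\xi_j^2-\tfrac12a^2,$$

which diverges with $k$.

(i) Let $\mathcal G$ be the event

$$1<\zeta\le A,\qquad A^{-1}\le|G_1g|\le A,\qquad|\langle G_1\hat x,g\rangle|\le A .$$

For large $A$, restricting the first step of $\mathcal K_a^2$ to $\mathcal G$ costs at most $\frac\varepsilon2\|f\|_\infty$. On $\mathcal G$ we have $\omega(X)\ge A^{-3}$ and $(\zeta+r_j)^{-1/2}=v_j^{1/2}+O(v_j^{3/2})$. So two independent copies $g,g'$ in $\mathcal G$ satisfy

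$$|\langle\hat X,\hat X'\rangle|\le C\big(1+|\langle G_1g,g'\rangle|\big).$$

Given $g\in\mathcal G$, the variable $\langle G_1g,g'\rangle$ is Gaussian, with bounded mean and variance.

The second step uses $\tilde g=a\hat X+\tilde\xi$, with $\tilde\xi$ independent. The law of $\tilde g$, restricted to $\mathcal G$, has a density with respect to $\gamma$. Its squared $L^2(\gamma)$ norm is

$$\mathbb E\big[e^{a^2\langle\hat X,\hat X'\rangle};\ g,g'\in\mathcal G\big]\le C .$$

At a further cost $\frac\varepsilon2\|f\|_\infty$, we restrict $\tilde g$ to the set $\{1<\zeta\le A,\ |G_1\tilde g|\le A\}$. There $h\Sigma\le C$. By Eq. (13), the integral of $f(X)^2\,\mathrm d\gamma$ over this set is at most $C\|f\|_2^2$. The Cauchy–Schwarz inequality gives (i).

(ii) Use the same variables $\xi_j$ for all $N$. Since $\sum_{j>k}v_j^2\hat x_j^2\le v_k$, the vector $G_1\hat x^N$ converges in $\ell^2$. Hence $(W,G_1g)$ converges in probability in $\mathbb R\times\ell^2$. The limit of $W$ has no atom.

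The left side of Eq. (23) converges, locally uniformly in $\zeta\ge1$, to a strictly increasing unbounded function. So on $\{W>\kappa\}$ the root $\zeta$ converges. Then $X_j$, $\omega(X)$ and $\hat X_j$ converge too. The output of the first step thus satisfies the hypothesis made on $x^N$, and we apply the argument once more. ∎

*Proof of Theorem 2(c).* Let $\hat x^N\to y$, and let $\phi^N\to\phi$ be eigenfunctions as in Section 5.2. Choose uniformly bounded cylinder functions $u$ that tend to $\phi$ in $L^2(\mu)$. By Lemmas 6 and 7,

$$\phi^N(x^N)\longrightarrow\hat\phi(y):=\lim_{a\to\infty}\ \lim_{u\to\phi}\ \lim_{N\to\infty}\mathcal K_a^2u(x^N).$$

The right side is linear in $\phi$ and does not depend on the subsequence. In the eigenfunction expansion of $p_t^N(x^N,\cdot)$, the terms $n\ge n_0$ have squared norm at most $e^{-tE_{n_0}^N}p_t^N(x^N,x^N)$. Therefore, in the sense of Section 5.2,

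$$p_t^N(x^N,\cdot)\longrightarrow p_t(y,\cdot):=\sum_ne^{-tE_n}\hat\phi_n(y)\,\phi_n .\tag{24}$$

Equations (21) and (24) give the convergence of the finite-dimensional distributions.

For the stationary process, $x_j(t)-x_j(s)$ is the half-sum of a forward and a backward martingale increment [24]. Each has quadratic variation at most $2|t-s|$. So $\mathbb E|x_j(t)-x_j(s)|^4\le C|t-s|^2$, which gives tightness. On any interval $[t_0,\infty)$ with $t_0>0$, our process has a bounded density with respect to the stationary one, by part (b). It is therefore tight as well. ∎

*Proof of Theorem 2(d).* Apply Eq. (24) to a convergent subsequence of maximizers of $d_N(t)$, and then to sequences that approach a given $y\in\mathbb B$. This shows that $d_N(t)\to d(t)$, and that the maximum defining $d(t)$ is attained.

Starting from a maximum point of $|\phi_1^N|$ gives $d_N(t)\ge\frac12e^{-E_1^Nt}$. Part (b) gives $\|p_t^N(x,\cdot)-1\|_2\le Ce^{-E_1^N(t-1)}$ for $t\ge1$.

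The lowest eigenvalue of $-\mathcal L$ is simple and has a positive eigenfunction. So $P_s$ maps nonzero nonnegative functions to strictly positive ones [25, Theorem XIII.44]. It therefore strictly decreases the $L^1$ norm of every nonzero function of mean zero. Applied to a maximizer of $d(t+s)$, this gives $d(t+s)<d(t)$. ∎

## 7. Asymptotic behaviors of the scaling function $\tilde\tau(b)$

We fix a sequence $(r_j)$ as in (H), with $r_2>0$, and let $\kappa$ vary. By Theorem 2(a) we may work with the truncated data $r_j^N=r_j$, $\kappa_N=\kappa$. We let $N\to\infty$ before $|\kappa|\to\infty$, and constants do not depend on $\kappa$. Write $E=E_1^N$ and $f=\phi_1^N$, and fix a small $\varepsilon>0$.

### 7.1 The paramagnetic side

Let $\kappa\to-\infty$, and let $\zeta_*\asymp\kappa^2$ be the zero of $m$. We show that $E\sim\zeta_*$. Put

$$I=[(1-\varepsilon)\zeta_*,(1+\varepsilon)\zeta_*],\qquad \sigma=\operatorname{tr}G_{\zeta_*}^2\asymp\zeta_*^{-1/2}.$$

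At the endpoints of $I$ we have $|m|\ge c\,\varepsilon\,\zeta_*^{1/2}$, while the sum in Eq. (12) has variance $O(\sigma)$. Hence $\gamma(\zeta\in I)\to1$. On this event $\Sigma=(1+O(\varepsilon))|G_{\zeta_*}g|^2$. Moreover $\sigma/|G_{\zeta_*}g|^2\to1$ in $L^2(\gamma)$, by the law of large numbers and the negative moments of $\chi^2$ variables. Equation (13) gives

$$\int x_1^2\,\mathrm d\mu_N=\frac{\int_{\zeta\in I}g_1^2\,(\zeta\Sigma)^{-1}\,\mathrm d\gamma}{\int_{\zeta\in I}\Sigma^{-1}\,\mathrm d\gamma}=\frac{1+O(\varepsilon)+o(1)}{\zeta_*}.$$

Testing with $x_1$, we get $E\le(1+o(1))\zeta_*$.

For the lower bound, take $L=\max(\zeta_*,1+\kappa^2)$. Lemma 4 and Eq. (16) give $\int f^2/\Sigma_{2L}\,\mathrm d\mu_N\le C|\kappa|$. Let $\theta$ be the continuous function that equals 1 on the middle half of $I$, vanishes outside $I$, and is linear in between. Since $h$ is unimodal with its maximum at $\zeta_*$, we have $\int\theta'^2h\le C_\varepsilon\zeta_*^{-2}\int\theta^2h$.

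For $F=f(X)\theta(\zeta)\Sigma^{-1/2}$, Eqs. (13) and (14) give

$$\frac{\|\nabla F\|_{L^2(\gamma)}}{\|F\|_{L^2(\gamma)}}\le\Big(\frac{E}{(1-\varepsilon)\zeta_*}\Big)^{1/2}+C_\varepsilon\frac{|\kappa|^{1/2}}{\zeta_*}.$$

Since $\int f\,\mathrm d\mu_N=0$, the function $F$ is orthogonal to $(\sigma/\Sigma)^{1/2}\mathbf 1_{\zeta\in I}$. The latter is within $O(\varepsilon)+o(1)$ of the constant 1 in $L^2(\gamma)$. By the Gaussian Poincaré inequality, the left side is therefore at least $1-O(\varepsilon)-o(1)$. This proves $E\sim\zeta_*$.

For the ensembles (1), $r_j\sim(3\pi j/2)^{2/3}$ almost surely [26]. This corresponds to the density $\sqrt r/\pi$ of Ref. [4], so that

$$m(\zeta)-\kappa\sim\frac1\pi\int_0^\infty\Big(\frac1{1+r}-\frac1{\zeta+r}\Big)\sqrt r\,\mathrm dr=\sqrt\zeta-1 .$$

Hence $\zeta_*\sim\kappa^2\sim b^2$, which is the first half of Eq. (4).

### 7.2 The spin-glass side

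Let $\kappa\to+\infty$. Exponential tilting gives $q_1(u)\le C_\varepsilon e^{-(1+r_2-\varepsilon)u/2}$. By Eqs. (6) and (9),

$$\mu_N(|x_1|\le1)\le C_\varepsilon\,\kappa^{1/2}e^{-(r_2-\varepsilon)\kappa/2}.\tag{25}$$

Testing with $x_1$ truncated to $[-1,1]$ shows that $E$ obeys the same bound.

For the lower bound, we first show that every Lipschitz function $u$ that is even in $x_1$ satisfies

$$\min_{\bar u\in\mathbb R}\int(u-\bar u)^2\,\omega\,\mathrm d\mu_N\le C\kappa\int\omega\,|\nabla u|^2\,\mathrm d\mu_N .\tag{26}$$

By density we may take $u$ to be a polynomial in $x_2,\dots,x_N$. The function $\zeta(g)\ge0$ is the largest eigenvalue of $gg^{\mathsf T}/M-\operatorname{diag}(r_j)$. Since $r_2>0$, $u\circ X$ is locally Lipschitz on all of $\mathbb R^N$, and the Gaussian Poincaré inequality applies to it. We have

$$\Sigma_\zeta\ge\frac{\omega}{1+\zeta},\qquad \Gamma_\zeta(u,u)\le C(1+\zeta^{-1})\,\Gamma_1(u,u)\le C(1+\zeta^{-1})\,\omega\,|\nabla u|^2 .$$

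By Eq. (13), $h$ is proportional to $\zeta^{1/2}e^{-\kappa\zeta/2}h_1(\zeta)$, where $h_1\le C$ everywhere and $h_1\ge c$ on $[0,1]$. So $\int(1+\zeta^{-1})h\le C\kappa\int h/(1+\zeta)$, which proves Eq. (26).

Lemma 4 and Eq. (16), with $L=1+\kappa^2$, give $\int f^2(\omega+\omega^{-1})\,\mathrm d\mu_N\le C\kappa^3$. Since $|\nabla\omega|^2\le4\omega$,

$$\int\omega\,|\nabla f|^2\,\mathrm d\mu_N=\int\big(E\,\omega f^2-f\,\nabla f\cdot\nabla\omega\big)\mathrm d\mu_N\le C\kappa^3\sqrt E ,$$

and this is exponentially small.

We may take $f$ even or odd in $x_1$. If it were even, Eq. (26) and the Cauchy–Schwarz inequality would give $1=\int f(f-\bar u)\,\mathrm d\mu_N=o(1)$. So $f$ is odd, and we apply Eq. (26) to $u=|f|$. The same estimate gives $1=\bar u\int|f|\,\mathrm d\mu_N+o(1)$, hence $\bar u\ge1-o(1)$.

By Eqs. (9), (10) and (25), the set

$$B=\{x_1^2\ge1,\ \ x_1^2+x_2^2\le(1+\varepsilon)\kappa\}$$

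has measure $1-o(1)$. On $B$ we have $\omega\ge1$, so Eq. (26) gives $\int_Bf^2\,\mathrm d\mu_N\ge\frac12$.

Now fix $x_3,\dots,x_N$. The remaining variables lie on a circle of radius $\varrho$, along which the Gibbs weight varies by a factor $e^{r_2\varrho^2/2}$. The function $f$ has zero uniform mean on this circle. Wirtinger's inequality on the circles with $\varrho^2\le(1+\varepsilon)\kappa$ gives

$$\tfrac12\le(1+\varepsilon)\,\kappa\;e^{(1+\varepsilon)r_2\kappa/2}\,E .$$

Together with Eq. (25), this shows that $-\ln E_1\sim r_2\kappa/2$. Since $\kappa=b-\Xi$, the proof of Theorem 1 is complete. ∎

## 8. Conclusion

We have shown that, in the critical window, the near-extreme eigenvalues of the couplings determine the whole dynamics of the spherical SK model on the time scale $N^{2/3}$. The two quantities of Ref. [4] govern the two ends of the window. The square-root growth of the density of states fixes the relaxation time as $b\to-\infty$. The first gap fixes its exponential growth as $b\to+\infty$, in agreement with the barrier of Ref. [8]. Theorem 2 uses only hypothesis (H), so it applies to any sequence of coupling matrices that satisfies it.

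We have not found a closed form for the law of $\tilde\tau(b)$. The separated operators $A_i$ of Section 3, one for each gap of the spectrum, may be a way to compute it. It would also be interesting to know whether the critical Glauber dynamics of the Ising SK model, which has the same exponent [13], converges to the same diffusion.

## References

[1] J. M. Kosterlitz, D. J. Thouless, R. C. Jones, Phys. Rev. Lett. **36**, 1217 (1976).

[2] J. Ramírez, B. Rider, B. Virág, J. Amer. Math. Soc. **24**, 919 (2011).

[3] A. Perret, G. Schehr, *Near-extreme eigenvalues and the first gap of Hermitian random matrices*, arXiv:1312.2966.

[4] A. Perret, G. Schehr, *The density of eigenvalues seen from the soft edge of random matrices in the Gaussian β-ensembles*, arXiv:1506.00245.

[5] L. F. Cugliandolo, D. S. Dean, J. Phys. A **28**, 4213 (1995).

[6] G. Ben Arous, A. Dembo, A. Guionnet, Probab. Theory Relat. Fields **120**, 1 (2001).

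[7] Y. V. Fyodorov, A. Perret, G. Schehr, J. Stat. Mech. P11017 (2015), arXiv:1507.08520.

[8] G. J. Rodgers, M. A. Moore, J. Phys. A **22**, 1085 (1989).

[9] R. Gheissari, A. Jagannath, Ann. Inst. H. Poincaré Probab. Statist. **55**, 756 (2019).

[10] R. Gheissari, C. Grant, T. Yu, *Mixing times of Langevin dynamics for spiked matrix models*, arXiv:2604.20008.

[11] M. Badiei Khuzani, *Spectral gap bounds for Langevin dynamics in mixed spherical spin glasses*, arXiv:2609.15157.

[12] B. Landon, J. Math. Phys. **63**, 033301 (2022).

[13] OpenAI, *Critical mixing in the Sherrington–Kirkpatrick model*, preprint (2026), github.com/openai/math.

[14] P. Bourgade, K. Mody, M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Commun. Math. Phys. **390**, 1017 (2022).

[15] B. Landon, P. Sosoe, *Fluctuations of the overlap at low temperature in the 2-spin spherical SK model*, Ann. Inst. H. Poincaré Probab. Statist. **58** (2022).

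[16] L. F. Cugliandolo, G. S. Lozano, N. Nessi, M. Picco, A. Tartaglia, J. Stat. Mech. 063206 (2018).

[17] S. Wojciechowski, Phys. Lett. A **107**, 106 (1985).

[18] O. Babelon, M. Talon, Phys. Lett. A **312**, 71 (2003); B. Enriquez, V. Rubtsov, Duke Math. J. **119**, 197 (2003).

[19] K. Ecker, J. Reine Angew. Math. **522**, 105 (2000).

[20] L. Gross, Amer. J. Math. **97**, 1061 (1975).

[21] E. B. Davies, B. Simon, J. Funct. Anal. **59**, 335 (1984).

[22] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. **1206**, 167 (1986).

[23] K. Kuwae, T. Shioya, Commun. Anal. Geom. **11**, 599 (2003).

[24] T. J. Lyons, W. Zheng, Astérisque **157–158**, 249 (1988).

[25] M. Reed, B. Simon, *Methods of Modern Mathematical Physics IV*, Academic Press (1978).

[26] B. Virág, *Operator limits of random matrices*, Proceedings of the International Congress of Mathematicians, Seoul (2014).
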